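# A Short Proof of the Stability Rate of Empirical Risk Minimization with Multiple Risk Minimizers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Answering a conjecture of Kutin and Niyogi, Rubinstein and Simma showed that Empirical Risk Minimization on a finite hypothesis space with several risk minimizers has CV-stability of exact order $m^{-1/2}$ in the sample size $m$. This paper gives a short, self-contained proof. Both bounds are read off from one chain of inequalities for an i.i.d. sum, which needs only symmetry and a second moment. The proof allows arbitrary tie-breaking and gives explicit constants for every $m$.

## I. Introduction

Algorithmic stability has been used to study generalization since the work of Devroye and Wagner [4], notably by Bousquet and Elisseeff [1] and by Kutin and Niyogi [6], [7]. The latter authors proved that Empirical Risk Minimization (ERM) on a finite hypothesis space is unstable with only exponentially small probability when the risk minimizer is unique. They conjectured that a second minimizer rules out $(0,\delta)$-training-stability for every $\delta=o(m^{-1/2})$ [7, Conjecture 10.11]. Rubinstein and Simma [10, Theorem 3.2] obtained this conclusion for the weaker notion of CV-stability, along with a matching upper bound.

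Theirs is the only earlier proof known to us. It discards the suboptimal hypotheses by a Chernoff bound, then treats two minimizers by a case analysis of ties, a mixture of binomials, Stirling's formula and a second Chernoff bound. It reaches the general case by conditioning on the pair of hypotheses that ERM returns.

We need none of these steps. For the lower bound, instability is at least the expected generalization gap, and this gap is at least half the expected distance between the empirical risks of two risk minimizers. So we never have to find a sample on which ERM switches, or ask which hypothesis it returns. For the upper bound, ERM can switch only when two hypotheses are nearly tied. A single lemma estimates both the expected distance and the probability of a near tie.

The ingredients have precedents. The link between stability and the expected gap is due to Bousquet and Elisseeff [1]. Kutin and Niyogi [6, Lemma 4.2 and Corollary 5.1] used it to prove consistency by comparing ERM with one risk minimizer; our lower bound comes from comparing it with two. Near ties already appear in [10], and Caponnetto and Rakhlin [2] study stability through near-minimizers in Donsker classes. Our lemma is proved with a monotone test function, as in the concentration inequalities of Stein's method [3] and the bound on the total influence of a monotone Boolean function [9]. Its two consequences are classical, being forms of Hornich's inequality (see [8]) and of the Kolmogorov–Rogozin inequality. For Bernoulli variables its central step is de Moivre's formula for the mean absolute deviation (see [5]). What we contribute is the resulting proof of the theorem, in which no cited result is assumed.

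## II. Preliminaries

Our notation is that of [10]. Let $D$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$, and let $\mathcal H$ be a finite set of classifiers $h:\mathcal X\to\{-1,1\}$. As in [10], distinct members of $\mathcal H$ are taken to disagree with positive probability. All maps are assumed measurable.

The loss is $\ell(h,(x,y))=\mathbf 1[h(x)\ne y]$. Its mean under $D$ is the *risk* $\mathrm R_D(h)$, and its average over a sample $s\in\mathcal Z^m$ is the *empirical risk* $\mathrm R_s(h)$. We write $\mathcal H^\star$ for the set of minimizers of $\mathrm R_D$ in $\mathcal H$. An algorithm $\mathcal A:s\mapsto f_s\in\mathcal H$ *implements ERM* if $f_s$ always minimizes $\mathrm R_s$. Ties may be broken in any way, even one that depends on the order of the sample.

Throughout, $Z_1,\dots,Z_m,U$ are independent with law $D$. We put $S=(Z_1,\dots,Z_m)$, and $S^{i,U}$ denotes $S$ with $Z_i$ replaced by $U$.

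*Definition 2.1:* An algorithm is $(\beta,\delta)$-*CV-stable* if, for every $i\in[m]$,
$$\Pr\bigl(|\ell(f_S,U)-\ell(f_{S^{i,U}},U)|>\beta\bigr)\le\delta .$$

Since the loss takes only the values $0$ and $1$, $(0,\delta)$-CV-stability says exactly that $\max_i\delta_i\le\delta$, where
$$\delta_i=\mathbb E\,\bigl|\ell(f_S,U)-\ell(f_{S^{i,U}},U)\bigr| .$$

*Training stability* [6] asks for CV-stability and also for the same bound on the change in empirical risk over the $m-1$ examples common to $S$ and $S^{i,U}$.

## III. Finite Classes with Several Risk Minimizers

*Lemma 3.1:* Let $\xi_1,\dots,\xi_m$ be i.i.d. with values in $\{-1,0,1\}$ and mean $\mu$. Put $a=\mathbb E|\xi_1-\mu|$ and $W_k=\xi_1+\dots+\xi_k$, with $W_0=0$. Then
$$\frac{a}{8\sqrt m}\;\le\;a\max_{t\in\mathbb Z}\Pr(W_{m-1}=t)\;\le\;\mathbb E\left|\frac{W_m}{m}-\mu\right|\;\le\;\frac1{\sqrt m}. \tag{1}$$

*Proof:* Since $\operatorname{Var}W_k\le k$, the last inequality follows from Cauchy–Schwarz. By Chebyshev's inequality, $W_{m-1}$ is within $\sqrt{2m}$ of its mean with probability at least $1/2$. That range contains at most $2\sqrt{2m}+1\le4\sqrt m$ integers, which gives the first inequality.

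For the middle one, fix $t$ and let $\varphi(w)=\operatorname{sgn}(w-t-\mu)$, with $\operatorname{sgn}0=0$. Then
$$|\xi_m-\mu|\,\mathbf 1[W_{m-1}=t]\;\le\;(\xi_m-\mu)\bigl(\varphi(W_{m-1}+\xi_m)-\varphi(W_{m-1}+\mu)\bigr).$$
Indeed, the two sides are equal when $W_{m-1}=t$, and the right side is never negative because $\varphi$ is nondecreasing. Take expectations. By independence the term containing $\varphi(W_{m-1}+\mu)$ has mean zero, so
$$a\Pr(W_{m-1}=t)\le\mathbb E\bigl[(\xi_m-\mu)\varphi(W_m)\bigr]=\mathbb E\left[\Bigl(\frac{W_m}{m}-\mu\Bigr)\varphi(W_m)\right]\le\mathbb E\left|\frac{W_m}{m}-\mu\right| .$$
The equality holds because $\mathbb E[\xi_j\varphi(W_m)]$ is the same for every $j$. $\square$

For distinct $h,h'\in\mathcal H$ we will apply the lemma to the loss differences
$$\xi_j=d(Z_j),\qquad d(z)=\ell(h,z)-\ell(h',z),$$
and we write $a_{hh'}=a_{h'h}$ for the resulting value of $a$. As labels are binary, $|d(x,y)|=\mathbf 1[h(x)\ne h'(x)]$.

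*Theorem 3.2:* Let $\mathcal H$ be finite with $|\mathcal H^\star|>1$, and let $\mathcal A$ be any algorithm implementing ERM on $\mathcal H$. Then $\mathcal A$ is $(0,\delta)$-CV-stable for some $\delta=O(m^{-1/2})$, and for no $\delta=o(m^{-1/2})$.

More precisely, let $h_1,h_2\in\mathcal H^\star$ be distinct, and let $p=\Pr(h_1(X)\ne h_2(X))>0$. Then every $a_{hh'}$ is positive, and for all $m\ge1$
$$\frac{p}{16\sqrt m}\;\le\;\max_{i\in[m]}\delta_i\;\le\;\frac{3}{\sqrt m}\sum_{\{h,h'\}}\frac1{a_{hh'}}, \tag{2}$$
where the sum runs over unordered pairs of distinct members of $\mathcal H$.

*Proof:* We begin with the lower bound. Let $\mathrm R^\star$ be the minimum risk. The example $U$ is independent of $S$, and $(S^{i,U},U)$ has the same law as $(S,Z_i)$. Hence
$$\delta_i\;\ge\;\mathbb E\,\ell(f_S,U)-\mathbb E\,\ell(f_{S^{i,U}},U)\;\ge\;\mathrm R^\star-\mathbb E\,\ell(f_S,Z_i).$$
Now average over $i$. Both $\mathrm R_S(h_1)$ and $\mathrm R_S(h_2)$ have mean $\mathrm R^\star$, and both are at least $\mathrm R_S(f_S)$, so
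$$\begin{aligned}
\frac1m\sum_{i=1}^m\delta_i
&\ge\mathrm R^\star-\mathbb E\,\mathrm R_S(f_S)\\
&\ge\mathbb E\left[\frac{\mathrm R_S(h_1)+\mathrm R_S(h_2)}2-\min\{\mathrm R_S(h_1),\mathrm R_S(h_2)\}\right]\\
&=\frac12\,\mathbb E\,\bigl|\mathrm R_S(h_1)-\mathrm R_S(h_2)\bigr|\;\ge\;\frac p{16\sqrt m}.
\end{aligned}\tag{3}$$
The last step is (1) for the pair $h_1,h_2$, where $\mu=0$, $a=p$ and $W_m/m=\mathrm R_S(h_1)-\mathrm R_S(h_2)$.

For the upper bound, note first that $a_{hh'}=0$ would make $d$ almost surely constant. The constant cannot be $0$, since $h$ and $h'$ disagree with positive probability. Nor can it be $\pm1$: one of $h,h'$ would then have zero risk, hence so would $h_1$ and $h_2$, contradicting $p>0$.

Now fix $i$, and suppose that $f_S=h$ and $f_{S^{i,U}}=h'\ne h$. Each is an empirical risk minimizer on its own sample, so
$$\sum_{j\ne i}d(Z_j)+d(Z_i)\;\le\;0\;\le\;\sum_{j\ne i}d(Z_j)+d(U).$$
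Thus $\sum_{j\ne i}d(Z_j)\in\{-1,0,1\}$. For any fixed pair $h,h'$ this sum has the law of $W_{m-1}$, so by (1) it takes each value with probability at most $1/(a_{hh'}\sqrt m)$. A union bound over the pairs and the three values gives
$$\delta_i\;\le\;\Pr(f_S\ne f_{S^{i,U}})\;\le\;\frac3{\sqrt m}\sum_{\{h,h'\}}\frac1{a_{hh'}}. \tag{4}$$
Together, (3) and (4) prove (2). $\square$

*Remark 3.3:* Since (4) bounds the probability that the output changes at all, training stability also has exact order $m^{-1/2}$. Moreover, (3) does not use finiteness. It holds for ERM on any class containing two risk minimizers that disagree with probability $p>0$, with a constant that does not depend on the rest of the class.

*Remark 3.4:* If $\mathcal A$ ignores the order of the sample, as is assumed in [6], then all the $\delta_i$ are equal and (3) bounds each of them. For general ERM no lower bound holds at every index. Take the two constant classifiers, uniformly random labels and $m$ even. The majority label of $Z_2,\dots,Z_m$ leads by at least one vote, so it also minimizes the empirical risk on $S$. The algorithm that returns it implements ERM and has $\delta_1=0$.
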